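# AN EXTREMAL PROBLEM IN HILBERT C\*-MODULES

Claude

*Autonomous unpublished manuscript*

This note extends to Hilbert modules over C\*-algebras the following theorem of Rosenblum [9], which grew out of a result of Davis on sequence spaces:

Let $A$ be a closed densely defined operator on a Hilbert space, $h$ a vector and $M>0$. Then

$$(\alpha)\qquad d=\inf\{\|h-a\| : a\in\mathcal D(A),\ \|Aa\|\le M\}$$

is attained at exactly one vector $e$. If $h$ satisfies the constraint then $e=h$. Otherwise $e=(I+\lambda A^*A)^{-1}h$, where $\lambda>0$ is determined by $\|Ae\|=M$.

Rosenblum takes $e$ from the projection theorem and finds $\lambda$ by varying $e$. Chalendar, Partington and Smith [1] solved problems of this kind in reflexive smooth Banach spaces. When the scalars are replaced by a C\*-algebra, the norm is in general neither reflexive nor smooth, and there is no projection theorem. We shall see that a suitable average of all of Rosenblum's resolvents, with weights in the algebra, takes the place of the single one.

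Let $\mathcal E$ be a right Hilbert module over a unital C\*-algebra $\mathfrak A$. Its inner product is linear in the second variable, and $|a|^2=\langle a,a\rangle\in\mathfrak A$. A closed densely defined operator $A$ on $\mathcal E$ is *regular* if $A^*$ is densely defined and $I+A^*A$ has dense range. Then $A^{**}=A$, and $A^*A$ is positive and has a nondegenerate continuous functional calculus [6, Chapters 9 and 10]. On a Hilbert space every closed densely defined operator is regular. The module is *self-dual* if every bounded module map $\mathcal E\to\mathfrak A$ has the form $\langle e,\cdot\rangle$. An element attaining $(\alpha)$ will be called *extremal*. Put

$$a_\lambda=(I+\lambda A^*A)^{-1}h,\qquad F(\lambda)=\langle h,h-a_\lambda\rangle,\qquad d\mu(\lambda)=\frac{d\lambda}{\pi\sqrt\lambda}.$$

Integrals against $\mu$ extend over $(0,\infty)$ unless limits are shown.

Our main result is

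**Theorem 1.** *Let $\mathcal E$ be a Hilbert module over a unital C\*-algebra $\mathfrak A$, let $A$ be a regular operator on $\mathcal E$, and fix $h\in\mathcal E$ and $M>0$.*

*(i) The infimum in $(\alpha)$ is given by*

$$(1.1)\qquad d^2=\max_{\lambda\ge0}\ \{\|F(\lambda)\|-\lambda M^2\}.$$

*(ii) For $\delta>d$ the elements $\Phi_\delta(\lambda)=\delta^2+\lambda M^2-F(\lambda)$ are positive and invertible. Set*

$$(1.2)\qquad n_\delta=\Big(\int\Phi_\delta(\lambda)^{-1}d\mu\Big)^{-1},\qquad e_\delta=\Big(\int a_\lambda\Phi_\delta(\lambda)^{-1}d\mu\Big)n_\delta .$$

*Then $e_\delta\in\mathcal D(A)$, and*

$$(1.3)\qquad |h-e_\delta|^2=\delta^2-M^{-2}n_\delta^2,\qquad |Ae_\delta|^2=M^2-\delta^{-2}n_\delta^2 .$$

*(iii) If $\mathfrak A$ is a von Neumann algebra and $\mathcal E$ is self-dual, there is an extremal $e$ such that $\langle e_\delta,b\rangle\to\langle e,b\rangle$ ultraweakly as $\delta\downarrow d$, for every $b\in\mathcal E$.*

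*(iv) If $d>0$ and all irreducible representations of $\mathfrak A$ have dimension at most $r<\infty$, then $e_\delta$ converges in the graph norm of $A$ to an extremal $e$, and $\|e_\delta-e\|=O\big((\delta-d)^{1/(2r)}\big)$.*

*(v) Suppose $d>0$. Let $\lambda$ attain the maximum in (1.1), and let $\varphi$ be a state with $\varphi(F(\lambda))=\|F(\lambda)\|$. Then $\lambda$ is the only positive solution of $\varphi(|Aa_\lambda|^2)=M^2$, and every extremal $e$ satisfies $\varphi(|e-a_\lambda|^2)=0$.*

When $d=0$ the only possible extremal is $h$. Hence for $\mathfrak A=\mathbb C$ parts (iii) and (v) give Rosenblum's theorem, the real case following by complexification. Part (iv) covers all commutative algebras and all algebras of continuous $r\times r$ matrix functions on a compact space, with no compactness or duality assumption on $\mathcal E$. Extremals need not be unique once $\mathfrak A\ne\mathbb C$, and (1.2) selects one. Theorems 2 and 3 will show that the bound $r$ in (iv) cannot be replaced by mere finiteness of the dimensions, and that (1.1) has no intrinsic analogue for two constraints.

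Several earlier results are close to parts of Theorem 1. When $\mathfrak A$ is the algebra of all bounded operators on a Hilbert space, the value (1.1) can be deduced from a splitting lemma for bilinear forms due to Xu [10, Proposition 5.1], which refines work of Pisier and Shlyakhtenko [7]. No novelty is claimed for that case. The lemma rests on a separation argument, and it neither gives a formula for the solution nor places it in a smaller algebra. For a different problem, Ando's completion problem, Farenick, Kavruk and Paulsen [2, Theorem 1.1] showed that strict inequalities can be solved inside any unital C\*-algebra. Grover and Singla [3] characterize best approximations from linear subspaces by means of states, much as in (v). Formula (1.2) was suggested by the geometric mean of Pusz and Woronowicz [8], applied formally to two indefinite forms.

We reach Theorem 1 through six lemmas, keeping its notation throughout. By the functional calculus, $a_\lambda$ and $F(\lambda)$ are norm continuous on $[0,\infty)$, $F(0)=0$, and $0\le F\le|h|^2$. For $\lambda>0$, $a_\lambda$ is continuous in the graph norm, because $A^*Aa_\lambda=\lambda^{-1}(h-a_\lambda)$. We write $x<y$ when $y-x$ is positive and invertible.

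**Lemma 1.** *If $a\in\mathcal D(A)$ and $\lambda>0$, then*

$$(1.4)\qquad |h-a|^2+\lambda|Aa|^2=F(\lambda)+|a-a_\lambda|^2+\lambda|A(a-a_\lambda)|^2 .$$

*For distinct $\lambda,\nu>0$,*

$$(1.5)\qquad \langle Aa_\lambda,Aa_\nu\rangle=\frac{F(\lambda)-F(\nu)}{\lambda-\nu},\qquad \langle h-a_\lambda,h-a_\nu\rangle=\frac{\lambda F(\nu)-\nu F(\lambda)}{\lambda-\nu}.$$

**Proof.** We have $\langle h-a_\lambda,b\rangle=\lambda\langle Aa_\lambda,Ab\rangle$ for all $b\in\mathcal D(A)$. Taking $b=a_\nu$ gives

$$\langle h-a_\lambda,h-a_\nu\rangle+\lambda\langle Aa_\lambda,Aa_\nu\rangle=F(\lambda).$$

Exchange $\lambda$ and $\nu$ and take adjoints. The resulting pair of equations yields (1.5). The case $\nu=\lambda$ is (1.4) for $a=a_\lambda$. For general $a$, expand about $a_\lambda$. The cross terms cancel by the first identity with $b=a-a_\lambda$.

In particular $F'(\lambda)=|Aa_\lambda|^2$, and $\|Aa_\lambda\|\le\lambda^{-1/2}\|h\|$. The next lemma accounts for the choice of $\mu$.

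**Lemma 2.** *Let $g$ be a continuously differentiable map of $(0,\infty)$ into a Banach space. For $J=[\alpha,\beta]\subset(0,\infty)$ put*

$$I_J(g)=\iint_{J\times J}\frac{g(\nu)-g(\lambda)}{\lambda-\nu}\,d\mu(\lambda)\,d\mu(\nu).$$

*Then $\|I_J(g)\|\le\operatorname{osc}_J g=\sup_{\lambda,\nu\in J}\|g(\lambda)-g(\nu)\|$. If $g$ has limits at $0$ and $\infty$, then $I_J(g)\to g(0)-g(\infty)$ as $J\uparrow(0,\infty)$.*

**Proof.** By symmetry we may integrate over $\nu<\lambda$ and double the result. The substitution $\nu=t\lambda$ gives

$$I_J(g)=\frac2{\pi^2}\int_{\alpha/\beta}^1\frac{dt}{\sqrt t\,(1-t)}\int_{\alpha/t}^\beta\big(g(t\lambda)-g(\lambda)\big)\frac{d\lambda}\lambda .$$

The inner integral equals $\int_t^1\big(g(\alpha/s)-g(\beta s)\big)\,ds/s$, and here both $\alpha/s$ and $\beta s$ lie in $J$. Also

$$\int_0^1\frac{\log(1/t)}{\sqrt t\,(1-t)}\,dt=\sum_{k\ge0}\big(k+\tfrac12\big)^{-2}=\frac{\pi^2}2 .$$

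The estimate follows, and the limit follows by dominated convergence.

It costs nothing to allow bounds in $\mathfrak A$ in place of $\delta^2$ and $M^2$.

**Lemma 3.** *Let $p,q>0$ in $\mathfrak A$, and suppose $\Phi(\lambda)=p+\lambda q-F(\lambda)>0$ for all $\lambda>0$. Put*

$$G=\Phi^{-1},\qquad w=\int G\,d\mu,\qquad u=\int a_\lambda G(\lambda)\,d\mu .$$

*Then $w>0$. With $n=w^{-1}$, the element $e=un$ belongs to $\mathcal D(A)$, and*

$$|h-e|^2=p-nq^{-1}n,\qquad |Ae|^2=q-np^{-1}n .$$

**Proof.** $G$ is continuous on $[0,\infty)$, $G(0)=p^{-1}$, and $\lambda G(\lambda)\to q^{-1}$ as $\lambda\to\infty$. So the integrals converge in norm, and $w>0$. Let $w_J$ and $u_J$ be the corresponding integrals over a compact interval $J\subset(0,\infty)$. Then $u_J\in\mathcal D(A)$. By (1.5),

$$q-\langle Aa_\lambda,Aa_\nu\rangle=\frac{\Phi(\lambda)-\Phi(\nu)}{\lambda-\nu}.$$

Multiply by $G(\lambda)$ on the left and by $G(\nu)$ on the right, and integrate. We obtain $w_Jqw_J-|Au_J|^2=I_J(G)$, so that

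$$(1.6)\qquad \|Au_J\|^2\le\|q\|\,\|w_J\|^2+\operatorname{osc}_JG .$$

The right side tends to zero when $J$ recedes to $0$ or to $\infty$. Hence $Au_J$ is Cauchy as $J\uparrow(0,\infty)$. Since $A$ is closed, $u\in\mathcal D(A)$, and Lemma 2 gives $wqw-|Au|^2=p^{-1}$.

The second formula in (1.5) gives in the same way

$$w_Jpw_J-|hw_J-u_J|^2=\iint_{J\times J}\frac{\lambda G(\lambda)-\nu G(\nu)}{\lambda-\nu}\,d\mu(\lambda)\,d\mu(\nu).$$

On replacing $\lambda,\nu$ by their reciprocals, the right side becomes $I_{1/J}(G_1)$, where $G_1(\lambda)=\lambda^{-1}G(1/\lambda)$. Since $G_1(0)=q^{-1}$ and $G_1(\infty)=0$, we get $wpw-|hw-u|^2=q^{-1}$. Now multiply both limiting identities on each side by $n$.

Together with (1.4), Lemma 3 shows that for $p,q>0$ the inequalities $|h-a|^2<p$, $|Aa|^2<q$ have a solution exactly when $F(\lambda)<p+\lambda q$ for all $\lambda>0$.

**Proof of Theorem 1 (i) and (ii).** The function in braces in (1.1) is continuous, vanishes at $0$, and tends to $-\infty$. Call its maximum $d_0^2$, with $d_0\ge0$. By (1.4), $d\ge d_0$. If $\delta>d_0$, then $\Phi_\delta\ge\delta^2-d_0^2$, and Lemma 3 with $p=\delta^2$, $q=M^2$ gives (1.3). Thus $d\le\delta$, and so $d=d_0$.

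It remains to let $\delta$ decrease to $d$. Given a unital representation $\rho$ of $\mathfrak A$ on a Hilbert space $\mathcal K$, form the Hilbert space $\mathcal H=\mathcal E\otimes_\rho\mathcal K$ and define $H:\mathcal K\to\mathcal H$ by $Hk=h\otimes k$. The functional calculus of $A^*A$ acts nondegenerately on $\mathcal H$. Hence there is a self-adjoint $S\ge0$ on $\mathcal H$ with $(I+\lambda S^2)^{-1}Hk=a_\lambda\otimes k$, and

$$(1.7)\qquad \rho(\Phi_\delta(\lambda))=\delta^2+\lambda M^2-H^*H+H^*(I+\lambda S^2)^{-1}H .$$

We use this notation for $\delta=d$ as well. By (i), $\Phi_d\ge0$.

**Lemma 4.** *For every state $\varphi$ and every $b\in\mathcal E$, $\varphi(\langle e_\delta,b\rangle)$ has a limit as $\delta\downarrow d$.*

**Proof.** Let $\rho$ be the cyclic representation of $\varphi$, with cyclic vector $\xi$. Fix $d<\delta'<\delta$ and put

$$f_\delta=\rho(\Phi_\delta^{-1}n_\delta)\xi,\qquad g=f_\delta-f_{\delta'},\qquad \Psi=\rho(\Phi_{\delta'}).$$

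We have $\int f_\delta\,d\mu=\int f_{\delta'}\,d\mu=\xi$. Also $\Psi f_{\delta'}=\rho(n_{\delta'})\xi$ and $\Psi\le\rho(\Phi_\delta)$. Expanding gives

$$(1.8)\qquad \int(g,\Psi g)\,d\mu\le\varphi(n_\delta)-\varphi(n_{\delta'}).$$

Let $y=(e_\delta-e_{\delta'})\otimes\xi=\int(I+\lambda S^2)^{-1}Hg\,d\mu$. We claim that $\|S^{1/2}y\|^2$ is at most the left side of (1.8).

Write $\gamma(x)=g(x^2)$ for real $x$, so that $d\mu$ becomes $dx/\pi$ on the whole line. Let a tilde denote the Hilbert transform, which is unitary on $L^2(\mathbb R;\mathcal K)$ and commutes with constant operators. Since $\gamma=O(x^{-2})$ and $\int\gamma\,dx=0$, the transform of $x\gamma$ is $x\tilde\gamma$. Therefore the first three terms of (1.7) contribute equally to the two integrals in

$$Q=\frac1\pi\int(\gamma,\Psi(x^2)\gamma)\,dx-\frac1\pi\int(\tilde\gamma,\Psi(x^2)\tilde\gamma)\,dx .$$

To treat the last term, note that for an even scalar function $v\in L^2(\mathbb R)$ and $s>0$,

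$$\frac1\pi\int\frac{|v|^2-|\tilde v|^2}{1+x^2s^2}\,dx=s\,\Big|\frac1\pi\int\frac{v}{1+x^2s^2}\,dx\Big|^2 .$$

For real $v$ this is Poisson's formula at the point $i/s$ for the $H^1$ function $(v+i\tilde v)^2$, because $\tilde v$ is odd. For complex $v$, add the formulas for the real and imaginary parts. When $s=0$ the left side vanishes.

Represent $S$, on a separable reducing subspace containing the values of $H\gamma$, as a multiplication operator. Apply the scalar identity to $H\gamma$ at almost every point of the underlying measure space, and integrate. The result is $Q=\|S^{1/2}y\|^2$. As $\Psi\ge0$, the claim follows.

By (1.8), $\varphi(n_\delta)$ decreases to a limit as $\delta\downarrow d$. Hence $S^{1/2}y\to0$ as $\delta,\delta'\downarrow d$. The vectors $y$ are bounded, by (1.3), and they are orthogonal to $\ker S$, since $\int g\,d\mu=0$. Thus $y\to0$ weakly. Pairing with $b\otimes\xi$ completes the proof.

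For norm convergence we use a condition of Szegő type. Let $m_\rho(\lambda)\ge0$ be the least point of the spectrum of $\rho(\Phi_d(\lambda))$, and put

$$\omega(\varepsilon)=\sup_\rho\int\log\Big(1+\frac{\varepsilon}{m_\rho(\lambda)}\Big)d\mu ,$$

where $\rho$ ranges over the irreducible representations of $\mathfrak A$.

**Lemma 5.** *Suppose $d>0$ and $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Then $e_\delta$ converges in the graph norm to an extremal $e$, and $\|e_\delta-e\|\le M\omega(\delta^2-d^2)$.*

**Proof.** Take $\varepsilon=\delta^2-d^2$ as parameter, denote differentiation with respect to it by a dot, and write $G=(\Phi_d+\varepsilon)^{-1}$ and $n=n_\delta$. From (1.3) and (1.4),

$$\Phi_\delta(\lambda)=(M^{-2}+\lambda\delta^{-2})n^2+|e_\delta-a_\lambda|^2+\lambda|A(e_\delta-a_\lambda)|^2 .$$

All three terms are positive, so

$$(1.9)\qquad \|G^{1/2}n\|\le M,\qquad \|(e_\delta-a_\lambda)G^{1/2}\|\le1,\qquad \|A(e_\delta-a_\lambda)G^{1/2}\|\le\lambda^{-1/2}.$$

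Differentiation of (1.2) gives

$$\dot n=\int nG^2n\,d\mu,\qquad \dot e_\delta=\int(e_\delta-a_\lambda)G^2n\,d\mu .$$

For irreducible $\rho$ let $\|a\|_\rho=\|\rho(|a|^2)\|^{1/2}$. The supremum of these seminorms is $\|a\|$. Put

$$\Gamma_\rho(\varepsilon)=\int\|\rho(G)\|\,d\mu=\int\frac{d\mu}{m_\rho+\varepsilon},$$

so that $\int_0^\varepsilon\Gamma_\rho\le\omega(\varepsilon)$. Factoring $G^2=G^{1/2}GG^{1/2}$ and using (1.9), we find

$$\|\rho(\dot n)\|\le M^2\Gamma_\rho,\qquad \|\dot e_\delta\|_\rho\le M\Gamma_\rho .$$

Integrate in $\varepsilon$ and take the supremum over $\rho$. It follows that $e_\delta$ converges in norm to some $e$, with the stated estimate.

We next show that $Ae_\delta$ is Cauchy. Restrict to $\varepsilon\le1$. Choose $\eta>0$ so small that $\Phi_d\ge d^2/2$ on $[0,\eta]$, and put $z=\int_0^\eta a_\lambda G\,d\mu$. By (1.6), $z\in\mathcal D(A)$ and $\|Az\|\le\theta(\eta)$, where $\theta(\eta)$ is independent of $\varepsilon$ and tends to $0$ with $\eta$. The element

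$$v=e_\delta-zn=\Big(\int_\eta^\infty a_\lambda G\,d\mu\Big)n$$

is continuously differentiable in $\varepsilon$ for the graph norm, and

$$\dot v=\int_\eta^\infty(e_\delta-a_\lambda)G^2n\,d\mu+e_\delta\int_0^\eta G^2n\,d\mu-z\dot n .$$

By (1.3), $\|n\|\le\delta M$ and $\|Ae_\delta\|\le M$. With (1.9) this gives $\|A\dot v\|_\rho\le C_\eta(1+\Gamma_\rho)$, where $C_\eta$ is independent of $\rho$ and $\varepsilon$. So $Av$ is Cauchy as $\varepsilon\downarrow0$. Since $\|Ae_\delta-Av\|\le\delta M\theta(\eta)$ and $\eta$ is arbitrarily small, $Ae_\delta$ is Cauchy too. Hence $e\in\mathcal D(A)$, and (1.3) shows that $e$ is extremal.

**Lemma 6.** *If $d>0$ and all irreducible representations of $\mathfrak A$ have dimension at most $r$, then $\omega(\varepsilon)=O(\varepsilon^{1/(2r)})$ as $\varepsilon\downarrow0$.*

**Proof.** Constants in this proof are positive and independent of $\rho$. Choose $0<\alpha<\beta$ and $c$ with $\Phi_d(\lambda)\ge c(1+\lambda)$ for $\lambda\notin(\alpha,\beta)$. These $\lambda$ contribute at most $\varepsilon/c$ to $\omega(\varepsilon)$.

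Let $\rho$ have dimension $k\le r$, and let $D(\lambda)=\det\rho(\Phi_d(\lambda))$. By (1.7), $D$ extends analytically to $\operatorname{Re}\lambda>0$, and it is bounded on bounded subsets of that half-plane, uniformly in $\rho$. Moreover $D(\beta)\ge\min(1,c)^r$.

We claim that $D$ has at most $2k$ zeros in the half-plane. Approximate $S$ by strictly positive functions of $S$ with finitely many values, and restrict to the invariant subspace generated by the range of $H$. By Hurwitz's theorem it suffices to treat a positive definite $N\times N$ matrix $S$. Let $L(\lambda)$ be the matrix of the form

$$d^2\|x\|^2-\|Hx-y\|^2+\lambda\big(M^2\|x\|^2-\|Sy\|^2\big)$$

on $\mathbb C^k\oplus\mathbb C^N$. Taking a Schur complement gives $\det L(\lambda)=\pm\det(I+\lambda S^2)D(\lambda)$, a polynomial of degree $N+k$. Now $L(0)$ is nonsingular with $k$ positive eigenvalues, while $L(\lambda)$ has $N$ positive eigenvalues for large negative $\lambda$. So $\det L$ has at least $|N-k|$ negative zeros, counted with multiplicity. At most $2k$ zeros remain, as claimed.

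Fix an open disc $\Delta\supset[\alpha,\beta]$ with closure in the right half-plane. Divide $D$ by the Blaschke product for $\Delta$ formed from its zeros in $\Delta$. The quotient is zero-free in $\Delta$, uniformly bounded there, and bounded away from zero at $\beta$. By Harnack's inequality its modulus is at least a constant on $[\alpha,\beta]$. A Blaschke factor with zero $\zeta$ has modulus at least $|\lambda-\zeta|/\operatorname{diam}\Delta$. Hence there are real numbers $x_1,\dots,x_{2r}$, depending on $\rho$, such that

$$m_\rho(\lambda)\ge c_1D(\lambda)\ge c_2\min_j|\lambda-x_j|^{2r}\qquad(\alpha\le\lambda\le\beta).$$

The contribution of $[\alpha,\beta]$ to $\omega(\varepsilon)$ is therefore at most

$$\frac{2r}{\pi\sqrt\alpha}\int_{-\infty}^\infty\log\Big(1+\frac{\varepsilon}{c_2s^{2r}}\Big)ds=C\varepsilon^{1/(2r)} .$$

**Proof of Theorem 1 (iii), (iv) and (v).** Assume the hypotheses of (iii). Lemma 4, applied to normal states, shows that $\langle e_\delta,b\rangle$ converges ultraweakly. The limit is a bounded module map in $b$, and so equals $\langle e,b\rangle$ for some $e\in\mathcal E$. By (1.3), $\|h-e\|\le d$. For $b\in\mathcal D(A^*)$ we have

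$$\langle Ae_\delta,b\rangle=\langle e_\delta,A^*b\rangle\to\langle e,A^*b\rangle .$$

Since $\|Ae_\delta\|\le M$ and $\mathcal D(A^*)$ is dense, $\langle Ae_\delta,b\rangle$ converges for all $b$. Its limit is $\langle c,b\rangle$ for some $c$ with $\|c\|\le M$. Thus $e\in\mathcal D(A^{**})=\mathcal D(A)$ and $Ae=c$, which proves (iii).

Part (iv) follows from Lemmas 5 and 6.

In (v) we have $\lambda>0$ because $d>0$. The function $\varphi(F(\nu))-\nu M^2$ attains its maximum $d^2$ at $\nu=\lambda$, so $\varphi(|Aa_\lambda|^2)=\varphi(F'(\lambda))=M^2$. In the cyclic representation of $\varphi$,

$$\varphi(F'(\nu))=\|S(I+\nu S^2)^{-1}H\xi\|^2 .$$

This is not identically zero, and hence is strictly decreasing in $\nu$. Finally, if $e$ is extremal, (1.4) gives $\varphi(|e-a_\lambda|^2)\le d^2+\lambda M^2-\varphi(F(\lambda))=0$.

Although (1.1) and (1.2) hold over every unital C\*-algebra, the existence of an extremal does not. Our example uses triangular matrices that are nearly skew-adjoint, a phenomenon studied by Kahan [4].

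**Theorem 2.** *There are a separable unital C\*-algebra $\mathfrak A$, all of whose irreducible representations are finite dimensional, and positive invertible elements $h,A\in\mathfrak A$, such that problem $(\alpha)$ with $\mathcal E=\mathfrak A$ and $M=1$ has $d=1$ and no extremal.*

**Proof.** First let $T$ be a lower triangular matrix with all diagonal entries equal to $2$. Put

$$(2.1)\qquad A=(TT^*)^{-1/2},\qquad h=\big((1+T)(1+T)^*\big)^{1/2},\qquad u=(1+T)^{-1}h .$$

Then $u$ is unitary. If $b=T^{-1}au^*$, then $\|Aa\|=\|b\|$ and $\|h-a\|=\|1+T-Tb\|$.

Suppose $b$ and $c=1+T-Tb$ are both contractions. We show that $b=1$. If the first $j-1$ rows of $1-b$ vanish, the equation $c-1=T(1-b)$ gives $c_{jj}-1=2(1-b_{jj})$. The left side has real part at most $0$ and the right side has real part at least $0$. So $b_{jj}=1$, and the $j$th row of $1-b$ vanishes because $b$ is a contraction. Induction gives $b=1$. Thus the matrix problem has infimum $1$, attained only at $a=Tu=h-u$.

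For $j\ge2$ let $L_j$ be the $j\times j$ matrix with entries $1/(k-l)$ for $k>l$ and $0$ elsewhere. Hilbert's inequality gives $\|L_j-L_j^*\|\le\pi$. Testing on the vector of ones gives $\|L_j\|\ge\sum_{k<j}1/k-1$. So the matrices $N_j=iL_j/\|L_j\|$ have norm $1$, and $\|N_j+N_j^*\|\to0$.

Inside $\prod_j(M_j\oplus M_j)$, let $\mathfrak A$ be generated by the identity, the null sequences, and the element $(N_jN_j^*,N_jN_j^*)_j$. The null sequences form an ideal that is a $c_0$-sum of matrix algebras, and the quotient is commutative. Hence all irreducible representations of $\mathfrak A$ are finite dimensional. Every element $(x_j,y_j)_j$ of $\mathfrak A$ satisfies $\|x_j-y_j\|\to0$. In particular

$$T=(2+N_j,\,2-N_j)_j$$

is not in $\mathfrak A$. But $TT^*$ and $(1+T)(1+T)^*$ are invertible elements of $\mathfrak A$, since $N_j+N_j^*\to0$. So (2.1) defines $A,h\in\mathfrak A$.

The norm of $F(\lambda)$ is the supremum of the norms of its coordinates. Applying (1.1) to each coordinate and to $\mathfrak A$, we get $d=1$. An extremal would equal $h-u$ in every coordinate. Then $u$, and with it $T=hu^*-1$, would belong to $\mathfrak A$, a contradiction.

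Formula (1.1) shows that $d$ does not change when $\mathfrak A$ is enlarged. We now ask whether this persists for two constraints. Let $\mathfrak A$ be a unital C\*-subalgebra of $B(\mathcal K)$, and let $\mathfrak B=M_k(\mathfrak A)$. For $h\in\mathfrak B^m$, $A_1,A_2\in M_m(\mathfrak B)$ and $M>0$, consider

$$(\beta)\qquad \inf\{\|h-a\| : a\in\mathfrak B^m,\ \|A_1a\|\le M,\ \|A_2a\|\le M\}.$$

The algebra $\mathfrak A$ has Lance's *weak expectation property* if there is a unital completely positive map $B(\mathcal K)\to\mathfrak A^{**}$ that fixes $\mathfrak A$. Not every C\*-algebra has it. Kavruk [5, Theorem 0.4] proved that it is equivalent to the following condition: for every $k$, if $x_1,x_2,y_1,y_2,y_3\in M_k(\mathfrak A)$ are self-adjoint and

$$(3.1)\qquad x_1,x_2<b<y_1,y_2,y_3$$

has a solution $b$ in $M_k(B(\mathcal K))$, then it has one in $M_k(\mathfrak A)$. From his result we deduce

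**Theorem 3.** *A unital C\*-subalgebra $\mathfrak A$ of $B(\mathcal K)$ has the weak expectation property if and only if, for all $k,m,h,A_1,A_2$ and $M$, the infimum in $(\beta)$ is unchanged when $a$ is allowed to range over $M_k(B(\mathcal K))^m$.*

**Proof.** Suppose $\mathfrak A$ has the property. Let $a$ have entries in $B(\mathcal K)$, satisfy the constraints, and have $\|h-a\|<\delta$. The map $B(\mathcal K)\to\mathfrak A^{**}$ is a completely contractive $\mathfrak A$-bimodule map. Applying it to the entries of $a$ gives an element $a''$ of the bidual of $X=\mathfrak B^m$ with the same bounds. Define

$$\Theta x=(x/\delta,\ A_1x/M,\ A_2x/M)\in X\oplus_\infty X\oplus_\infty X .$$

A functional annihilating $\Theta X$ also annihilates $\Theta^{**}a''$. By the Hahn–Banach theorem, $(h/\delta,0,0)$ has distance at most $1$ from $\Theta X$. So for each $\varepsilon>0$ there is $x\in X$ with $\|h-x\|\le(1+\varepsilon)\delta$ and $\|A_ix\|\le(1+\varepsilon)M$. Using $x/(1+\varepsilon)$ and letting $\varepsilon\downarrow0$, we see that the infimum in $(\beta)$ is at most $\delta$.

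Conversely, suppose the infima always agree, and let $b\in M_k(B(\mathcal K))$ satisfy (3.1). Put $x_3=x_2$. After a translation and a congruence by elements of $\mathfrak B$, we may assume that $x_3=-1$ and $y_3=1$. For $i=1,2$ let $c_i=(x_i+y_i)/2$ and $r_i=(y_i-x_i)/2$, and choose $\kappa>0$ with $r_i\le\kappa^2$. For $R>0$ take $m=2$ and $h=(0,R)$, and define $A_i$ by

$$A_i(z,Rt)=\kappa^{-1}\big(r_i^{-1/2}(z-c_it),\ (\kappa^2-r_i)^{1/2}t\big).$$

Then $A_i(z,R)$ does not depend on $R$. It has norm less than $1$ exactly when

$$\|r_i^{-1/2}(z-c_i)r_i^{-1/2}\|<1 .$$

This inequality implies $x_i<\operatorname{Re}z<y_i$, and is equivalent to it for self-adjoint $z$. We may therefore fix $M<1$, independent of $R$, that exceeds $\|b\|$, $\|A_1(b,R)\|$ and $\|A_2(b,R)\|$.

The element $(b,R)$ shows that the infimum over $B(\mathcal K)$ is less than $M$. By hypothesis some $(z,Rt)\in\mathfrak B^2$ satisfies the constraints and lies within $M$ of $h$. Then $\|z\|<1$ and $\|t-1\|<1/R$. Hence $\|A_i(z,R)\|\le M+C/R$, with $C$ independent of $R$. For large $R$ this is less than $1$, and $\operatorname{Re}z\in\mathfrak B$ solves (3.1). Kavruk's theorem now gives the weak expectation property.
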